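# Convexity Guarantees Isoperimetry for the Langevin Algorithm at Every Stable Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The unadjusted Langevin algorithm converges to a biased distribution $\pi_\eta$ rather than to its target $\pi\propto e^{-f}$ on $\mathbb R^d$. For convex $f$, the target satisfies a Poincaré inequality. Vempala and Wibisono, and later Altschuler and Talwar, left open whether $\pi_\eta$ does too. We prove that it does, for every convex $L$-smooth potential and every step size $\eta<2/L$. It even satisfies Cheeger's isoperimetric inequality. For $\eta\le 1/L$, its Poincaré constant exceeds that of $\pi$ by a factor of at most $O((1+\eta Ld)^2)$, and the order $d^2$ is attained at $\eta=1/L$.

The upper bounds follow from a theorem about any 1-Lipschitz map iterated with Gaussian noise. For the invariant law of such a chain, isoperimetry, the Poincaré inequality and first-moment concentration are equivalent up to universal constants. This extends E. Milman's theorem on log-concave measures to stationary laws of irreversible chains.

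## 1 Introduction

A standard way to sample from a density $\pi\propto e^{-f}$ is the unadjusted Langevin algorithm (ULA),
$$X_{i+1}=X_i-\eta\nabla f(X_i)+\sqrt{2\eta}\,\xi_i,\qquad \xi_i\sim\mathcal N(0,I_d).$$
It discretizes a diffusion whose convergence is governed by the isoperimetry of $\pi$. The algorithm has a different stationary law, $\pi_\eta$, and much less is known about its geometry.

Vempala and Wibisono [22] proved rapid convergence of ULA in Rényi divergence under the assumption that $\pi_\eta$ satisfies a log-Sobolev or a Poincaré inequality. A later version of their paper verifies the first assumption for strongly convex $f$ and leaves the convex case open. Altschuler and Talwar [2] restate the problem and, as a first step, prove that $\pi_\eta$ has exponential tails when $f$ is convex. Tail bounds do not exclude bottlenecks, so the question remained:

> If $f$ is convex and smooth, must $\pi_\eta$ satisfy a Poincaré inequality?

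The usual tools do not apply. There is no formula for $\pi_\eta$, a gradient step does not preserve log-concavity, and the chain is generally irreversible. It need not contract distances at an exponential rate. For large step sizes, $\pi_\eta$ is also far from $\pi$.

We show that the answer is yes. Writing $C_P$ for the Poincaré constant, we obtain
$$C_P(\pi_\eta)\le C\,C_P(\pi)\Big(1+\frac{\eta Ld}{2-\eta L}\Big)^2\qquad\text{for all }0<\eta<2/L.$$

**Relevance for practice.** The Poincaré constant of $\pi_\eta$ determines the $\chi^2$ contraction rate of the algorithm that is actually run. It also gives exponential concentration for every Lipschitz statistic of its stationary output. Both now hold without strong convexity and at every step size below $2/L$.

We establish four results.

1. Every invariant law of a 1-Lipschitz map with Gaussian noise satisfies Cheeger's inequality. The constant is comparable to its first-moment concentration constant (Theorem 5.5).
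2. For convex smooth potentials, $\pi_\eta$ satisfies Cheeger's inequality and the bound displayed above (Theorem 5.7).
3. The one-step $L^2$ contraction rate is determined up to universal constants (Corollary 5.8).
4. At $\eta=1/L$, the dependence on dimension cannot be improved (Theorem 6.1).

Section 2 discusses earlier work. Sections 3 and 4 set up the inequalities and the dynamics. Section 5 proves the upper bounds, and Section 6 gives the matching example. Sections 7 and 8 discuss the scope of the results.

## 2 Related Work

**The stationary law of ULA.** For strongly convex potentials, $\pi_\eta$ satisfies a log-Sobolev inequality [22, arXiv v4, Theorem 8]. For convex potentials and $\eta\le1/L$, the distance to a minimizer has exponential tails [2]. Mixing times to the biased limit on bounded convex domains were determined in [3]. Chewi et al. [9] obtain Rényi guarantees by working with $\pi$ directly, which bypasses the isoperimetry of $\pi_\eta$. Bounds on the bias appear in [10, 21], among many others. We adapt the argument of Durmus, Majewski and Miasojedow [10].

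**Concentration and isoperimetry.** Every log-concave probability measure satisfies Cheeger's inequality [13, 6]. E. Milman [18] proved that, for such measures, first-moment concentration already controls the Cheeger constant. Other approaches to results of this kind are in [12, 16], and Münch [20] treats nonnegatively curved chains on graphs. These results concern reversible dynamics. So does the standard passage from a Lyapunov function to a Poincaré inequality [4]. Without reversibility, concentration can be derived from exponential Wasserstein contraction (see [19]), which fails for convex potentials of linear growth.

**Couplings and martingales.** The shifted coupling in Lemma 4.1 is the mechanism of privacy amplification by iteration [11]; see also [1, 3]. Martingale representations were used to prove Gaussian functional inequalities by Capitaine, Hsu and Ledoux [8]. Representing a change of measure by a drift goes back to Föllmer, and we use it in the spirit of Lehec [17].

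**Position of this paper.** We know of no earlier Poincaré inequality for $\pi_\eta$ covering all convex smooth potentials. The proof adds two steps to the tools above. It constructs a Lyapunov function adapted to an arbitrary set, using concentration alone. It then stops the Föllmer drift before the drift becomes large, which replaces reversibility.

## 3 Mathematical Setting

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.1 Isoperimetric and concentration constants

Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^d$.

**Definition 3.1.** The *Cheeger constant* $\psi(\mu)$ and the *Poincaré constant* $C_P(\mu)$ are the smallest constants such that, for all bounded Lipschitz $g$,
$$\int|g-\operatorname{med}_\mu g|\,d\mu\le\psi(\mu)\int|\nabla g|\,d\mu,\qquad \operatorname{Var}_\mu g\le C_P(\mu)\int|\nabla g|^2d\mu .$$
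The *first-moment concentration constant* is
$$D(\mu)=\sup_{\varphi\ 1\text{-Lipschitz}}\ \inf_{a\in\mathbb R}\int|\varphi-a|\,d\mu .$$

The first inequality says that every set $A$ has boundary measure at least $\min\{\mu(A),1-\mu(A)\}/\psi(\mu)$.

We also need a bounded version of concentration:
$$\omega(S)=\sup\Big\{\int\Big|u-\int u\,d\mu\Big|\,d\mu\ :\ u:\mathbb R^d\to[0,1]\text{ is }\tfrac1S\text{-Lipschitz}\Big\}.$$
Directly from the definitions,
$$\omega(S)\le\frac{2D(\mu)}S,\qquad \omega(S)\le\iint\min\Big\{1,\frac{|x-y|}S\Big\}\,d\mu(x)\,d\mu(y)\xrightarrow[S\to\infty]{}0. \tag{1}$$

### 3.2 Classical facts

Besides standard stochastic calculus, we use the following results.

**(F1) Cheeger's inequality** (see [18]). We have $D(\mu)\le\sqrt{C_P(\mu)}\le2\psi(\mu)$.

**(F2) Exponential integrability** [7]. If $C_P(\mu)<\infty$, every 1-Lipschitz $\varphi$ is integrable and
$$\int\exp\Big(\frac{\varphi-\int\varphi\,d\mu}{\sqrt{C_P(\mu)}}\Big)\,d\mu\le3 .$$

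**(F3) Gaussian isoperimetry** (see [5]). If a set has standard Gaussian measure at least $1-\varepsilon\ge\frac12$, the points at distance more than $t$ from it have measure at most $\varepsilon e^{-t^2/2}$.

**(F4) Entropy along the heat flow** [10, Lemma 5]. Write $\mathcal H(\rho)=\int\rho\log\rho$. Let $\nu,\rho$ have finite second moments, with $\mathcal H(\rho)<\infty$, and let $\nu'=\nu*\mathcal N(0,2\eta I)$. Then
$$2\eta\big(\mathcal H(\nu')-\mathcal H(\rho)\big)\le W_2^2(\nu,\rho)-W_2^2(\nu',\rho).$$

**(F5) Milman's theorem** [18]. If $\pi$ is log-concave, then $\psi(\pi)\le CD(\pi)<\infty$. We apply this only to the target.

## 4 Noisy Nonexpansive Iterations

### 4.1 Dynamics and standing assumptions

For $F:\mathbb R^d\to\mathbb R^d$ and $\sigma>0$, consider
$$\boxed{X_{i+1}=F(X_i)+\sigma\xi_i,}$$
with independent standard Gaussian vectors $\xi_i$. Its transition kernel is $Q(x,\cdot)=\mathcal N(F(x),\sigma^2I)$.

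**Assumption 4.1 (Nonexpansiveness).** The map $F$ is 1-Lipschitz.

**Assumption 4.2 (Stationarity).** The kernel $Q$ has an invariant probability measure $\mu$.

No moment condition is imposed. Since $\mu$ is a Gaussian convolution, it has a positive density. Conditioning on the previous state and taking $\varphi(x)=x_1$ also gives
$$D(\mu)\ge\sigma\,\mathbb E|\mathcal N(0,1)|\ge\tfrac34\sigma. \tag{2}$$

Let $P_sh(x)=\mathbb Eh(x+\sqrt s\,\xi)$, so that $Qh=(P_{\sigma^2}h)\circ F$. For bounded Lipschitz $h$ we have $|\nabla P_sh|\le P_s|\nabla h|$. The chain rule and induction then give
$$|\nabla Q^jh|\le Q^j|\nabla h|\quad\text{almost everywhere.} \tag{3}$$

### 4.2 Blocks of steps

For an integer $k\ge1$, set
$$K=Q^k,\qquad S=\sigma\sqrt k .$$
Let $\Psi(x,\xi)$ be the state after $k$ steps from $x$ with noise $\xi=(\xi_0,\dots,\xi_{k-1})$. Nonexpansiveness implies
$$|\Psi(x,\xi)-\Psi(y,\xi')|\le|x-y|+\sigma\sum_i|\xi_i-\xi_i'|\le|x-y|+S|\xi-\xi'|. \tag{4}$$

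**Lemma 4.1 (Regularity of a block).** For every Borel set $B$, the function $K(\cdot,B)$ is $\frac1S$-Lipschitz, and
$$K(y,B)^2\le e^{|x-y|^2/S^2}K(x,B).$$

*Proof.* Let $r=|x-y|$ and run $(X_i)$ from $x$. Define $Y_0=y$ and
$$Y_{i+1}=F(Y_i)+a_i+\sigma\xi_i,$$
where $a_i$ is the vector $F(X_i)-F(Y_i)$, shortened to length $r/k$ if it is longer. Then $|X_{i+1}-Y_{i+1}|\le(|X_i-Y_i|-r/k)_+$, so $Y_k=X_k$.

Each $a_i$ depends only on earlier noise. Under the density
$$M=\exp\Big(-\sum_i\frac{\langle a_i,\xi_i\rangle}\sigma-\sum_i\frac{|a_i|^2}{2\sigma^2}\Big),$$
the vectors $\xi_i+a_i/\sigma$ are therefore independent standard Gaussians. Hence $K(y,B)=\mathbb E[M\mathbf 1_B(X_k)]$. Moreover, $\mathbb EM=1$ and $\mathbb EM^2\le e^{r^2/S^2}$.

Cauchy–Schwarz gives the displayed inequality, as well as
$$|K(y,B)-K(x,B)|\le(e^{r^2/S^2}-1)^{1/2}.$$
Subdividing the segment $[x,y]$ into ever shorter pieces improves the right side to $r/S$. ∎

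Letting $k\to\infty$ in the Lipschitz bound shows that $\mu$ is unique.

### 4.3 The Langevin algorithm as an instance

**Assumption 4.3 (Convex potential).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, $\int e^{-f}<\infty$, and $0<\eta<2/L$.

The range of step sizes cannot be enlarged. For $f=L|x|^2/2$ and $\eta\ge2/L$, ULA has no invariant probability measure.

**Proposition 4.2.** Under Assumption 4.3, ULA satisfies Assumptions 4.1 and 4.2 with $F=\mathrm{id}-\eta\nabla f$ and $\sigma^2=2\eta$.

*Proof.* Convexity and smoothness give
$$|\nabla f(x)-\nabla f(y)|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$
Consequently,
$$|F(x)-F(y)|^2\le|x-y|^2-\eta(2-\eta L)\langle\nabla f(x)-\nabla f(y),x-y\rangle ,$$
so $F$ is 1-Lipschitz.

Since $e^{-f}$ is log-concave and integrable, $f$ is coercive and has a minimizer $x^*$. Taking $y=x^*$ yields
$$\mathbb E|X_{i+1}-x^*|^2\le\mathbb E|X_i-x^*|^2-\eta(2-\eta L)\,\mathbb E[f(X_i)-f(x^*)]+2\eta d .$$
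Starting from $x^*$, the time averages of $\mathbb Ef(X_i)$ are thus bounded, and the averaged laws are tight. The kernel is Feller, so any weak limit point is invariant. ∎

### 4.4 Roadmap of the proof

Fix a set $A$ with $\mu(A)\le\frac12$. Concentration produces a set $G$ that the chain rarely leaves, and from which it lands in $A$ with probability at most about $\frac12$. The distance to $G$ gives a Lyapunov function. It follows that no uniformly small drift, however long it acts, can steer the chain into $A$ with high probability. A function supported on $A$ with a small gradient would supply exactly such a drift.

## 5 Isoperimetric Analysis

Assumptions 4.1 and 4.2 are in force. Set $\varepsilon=10^{-7}$. Through Proposition 5.4, fix a block length $k$ such that
$$\omega(S)\le\varepsilon^2/8. \tag{5}$$
Such a $k$ exists by (1).

### 5.1 A set that the chain rarely leaves

**Lemma 5.1 (Almost invariant set).** For every Borel set $A$ with $\mu(A)\le\frac12$, there is a nonempty closed set $G$ such that
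$$\boxed{K(y,A)\le\tfrac12+\varepsilon\quad\text{and}\quad K(y,G^c)\le\varepsilon\qquad\text{for every }y\in G.}$$

*Proof.* Define open sets
$$B_0=\{y:K(y,A)>\tfrac12+\varepsilon\},\qquad B_{j+1}=B_0\cup\{y:K(y,B_j)>\varepsilon\}.$$
They increase with $j$, by induction.

For any Borel set $B$, the function $K(\cdot,B)$ is $\frac1S$-Lipschitz and has $\mu$-mean $\mu(B)$. Markov's inequality and (5) give $\mu(B_0)\le\varepsilon/8$. If $\mu(B_j)\le\varepsilon/2$, they also give
$$\mu(B_{j+1})\le\frac\varepsilon8+\frac{\omega(S)}{\varepsilon/2}\le\frac\varepsilon2 .$$
Thus $G=(\bigcup_jB_j)^c$ has measure at least $1-\varepsilon/2$.

A point $y\in G$ lies outside $B_0$ and satisfies $K(y,B_j)\le\varepsilon$ for every $j$. Letting $j\to\infty$ gives $K(y,G^c)\le\varepsilon$. ∎

### 5.2 A Lyapunov function

Fix $A$ and $G$ as above, and define
$$V(x)=\operatorname{dist}(x,G),\qquad U(x)=e^{V(x)/S}.$$
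Because Lemma 5.1 holds at every point of $G$, nonexpansiveness carries it to the whole space.

**Lemma 5.2 (Drift toward $G$).** For all $x$,
$$\boxed{KU(x)\le1.01\,\max\{1,U(x)/e\}.}$$

*Proof.* Let $y\in G$ be nearest to $x$. Let $y'$ be the point of the segment $[y,x]$ at distance $\min\{S,V(x)\}$ from $y$. Then $|x-y'|=(V(x)-S)_+$, and (4) gives
$$KU(x)\le\max\{1,U(x)/e\}\;KU(y').$$

The set $\{\xi:\Psi(y,\xi)\in G\}$ has Gaussian measure at least $1-\varepsilon$. By (4) and (F3),
$$K(y,\{V>tS\})\le\varepsilon e^{-t^2/2},\qquad t\ge0.$$
Since $|y-y'|\le S$, Lemma 4.1 yields $K(y',\{V>tS\})\le\sqrt{e\varepsilon}\,e^{-t^2/4}$. Therefore
$$KU(y')\le1+\sqrt{e\varepsilon}\int_0^\infty e^{t-t^2/4}dt\le1+17\sqrt\varepsilon\le1.01.\qquad∎$$

### 5.3 Stability under bounded drifts

We now generate the noise from a Brownian motion. One step takes time $\sigma^2$, and one block takes time $S^2$. Put
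$$t_i=i\sigma^2,\qquad \lambda=\frac1{100S}.$$

**Lemma 5.3 (Small drifts cannot steer into $A$).** Let $\widetilde W$ be a Brownian motion for a filtration $(\mathcal F_t)$, and let $p_t$ be progressively measurable with $|p_t|\le\lambda$. Suppose that $X_0$ is $\mathcal F_0$-measurable and
$$X_{i+1}=F(X_i)+\widetilde W_{t_{i+1}}-\widetilde W_{t_i}+\int_{t_i}^{t_{i+1}}p_t\,dt .$$
Then, for every $n\ge0$,
$$\boxed{\mathbb P\big(X_{(n+1)k}\in A\mid\mathcal F_0\big)\le\tfrac23+2^{-n}U(X_0).}$$

*Proof.* Write $Y_j=X_{jk}$. By (4), removing the drift during one block moves the endpoint of that block by at most $\lambda S^2=S/100$. Lemma 5.2 therefore gives
$$\mathbb E[U(Y_{j+1})\mid\mathcal F_{jS^2}]\le1.01\,e^{0.01}\max\{1,U(Y_j)/e\}\le1.021\Big(1+\frac{U(Y_j)-1}e\Big).$$
The quantities $u_j=\mathbb E[U(Y_j)-1\mid\mathcal F_0]$ thus satisfy $u_{j+1}\le0.021+u_j/2$. Hence
$$u_n\le0.042+2^{-n}U(X_0).$$

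By Lemmas 4.1 and 5.1, every $x$ satisfies
$$K(x,A)\le\tfrac12+\varepsilon+V(x)/S\le\tfrac12+\varepsilon+U(x)-1 .$$

Finally, let $M$ be the Girsanov density that removes the drift during the last block. Conditionally on $\mathcal F_{nS^2}$,
$$\mathbb E[M\mathbf 1_A(Y_{n+1})]=K(Y_n,A),\qquad \mathbb E|M-1|\le(e^{\lambda^2S^2}-1)^{1/2}\le0.011 .$$
The probability in the statement is therefore at most $\frac12+\varepsilon+u_n+0.011$, which proves the claim. ∎

### 5.4 From stability to isoperimetry

**Proposition 5.4.** Under (5), $\psi(\mu)\le300\,S$.

*Proof.* Let $g\ge0$ be bounded and Lipschitz, and suppose that $A=\{g>0\}$ has $\mu(A)\le\frac12$. It suffices to prove
$$m:=\int g\,d\mu\le300\,S\int|\nabla g|\,d\mu . \tag{6}$$
Indeed, for a general test function one subtracts a median, applies (6) to the positive and negative parts, and adds. We may assume $m>0$. Let $U$ be the Lyapunov function associated with $A$.

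*Step 1: two martingales.* Fix $n$, and put $N=(n+1)k$ and $T=t_N$. Let $X_0\sim\mu$, let $W$ be an independent Brownian motion, and let $(\mathcal F_t)$ be their augmented filtration. Define
$$X_{i+1}=F(X_i)+W_{t_{i+1}}-W_{t_i}.$$
Then $X_N\sim\mu$. Consider the bounded continuous martingales
$$H_t=\mathbb E[g(X_N)\mid\mathcal F_t],\qquad \Gamma_t=\mathbb E\big[|\nabla g|(X_N)\mid\mathcal F_t\big].$$

For $t_i\le t<t_{i+1}$, set $x_t=F(X_i)+W_t-W_{t_i}$. Then
$$H_t=\big(P_{t_{i+1}-t}\,Q^{N-i-1}g\big)(x_t),\qquad \Gamma_t=\big(P_{t_{i+1}-t}\,Q^{N-i-1}|\nabla g|\big)(x_t).$$
In particular, $H_t>0$ for $t<T$. Itô's formula gives $dH_t=\langle Z_t,dW_t\rangle$ with
$$Z_t=\nabla\big(P_{t_{i+1}-t}\,Q^{N-i-1}g\big)(x_t).$$
By (3),
$$|Z_t|\le\Gamma_t . \tag{7}$$

*Step 2: stopping.* Define
$$\tau=\inf\{t\le T:\Gamma_t>\lambda H_t\}\wedge T .$$
On $\{\tau<T\}$, continuity gives $H_\tau\le\Gamma_\tau/\lambda$. On $\{\tau=T\}$, we have $H_\tau=g(X_N)$, which vanishes unless $X_N\in A$. Optional stopping therefore gives
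$$m=\mathbb EH_\tau\le\frac1\lambda\int|\nabla g|\,d\mu+\mathbb E\big[H_\tau\mathbf 1_A(X_N)\big]. \tag{8}$$

*Step 3: change of measure.* Set $p_t=Z_t/H_t$ for $t<\tau$, and $p_t=0$ afterwards. By (7) and the definition of $\tau$, we have $|p_t|\le\lambda$. The stopped martingale solves $dH_{t\wedge\tau}=H_{t\wedge\tau}\langle p_t,dW_t\rangle$, so
$$H_\tau=H_0\exp\Big(\int_0^T\langle p_t,dW_t\rangle-\frac12\int_0^T|p_t|^2dt\Big).$$

Let $\widetilde{\mathbb P}$ have density $H_\tau/m$. By Girsanov's theorem, $W_t-\int_0^tp_s\,ds$ is an $(\mathcal F_t)$-Brownian motion under $\widetilde{\mathbb P}$. The law of $X_0$ under $\widetilde{\mathbb P}$ has density at most $\|g\|_\infty/m$ with respect to $\mu$. Lemma 5.3 now yields
$$\mathbb E\big[H_\tau\mathbf 1_A(X_N)\big]=m\,\widetilde{\mathbb P}(X_N\in A)\le\frac{2m}3+\|g\|_\infty\int\min\{1,2^{-n}U\}\,d\mu .$$
The last integral tends to zero as $n\to\infty$, by dominated convergence. Substituting into (8) gives $m/3\le100\,S\int|\nabla g|\,d\mu$, which is (6). ∎

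**Theorem 5.5 (Concentration is equivalent to isoperimetry).** Under Assumptions 4.1 and 4.2,
$$\boxed{D(\mu)\le\sqrt{C_P(\mu)}\le2\psi(\mu)\le C\,D(\mu)<\infty .}$$
The constant $C$ does not depend on $F$, $\sigma$ or $d$.

*Proof.* Some block length satisfies (5), so $\psi(\mu)<\infty$ by Proposition 5.4. Fact (F1) gives the first two inequalities and shows that $D(\mu)<\infty$.

Now choose the smallest $k\ge1$ with $S\ge16D(\mu)/\varepsilon^2$. By (1), this block length also satisfies (5). By minimality and (2),
$$S\le16D(\mu)/\varepsilon^2+\sigma\le CD(\mu).$$
A second application of Proposition 5.4 finishes the proof. ∎

### 5.5 Isoperimetry of the Langevin algorithm

Theorem 5.5 and Proposition 4.2 already settle the qualitative question. To compare the constants of $\pi_\eta$ and $\pi$, we use the following version of the bias estimate of [10].

**Lemma 5.6 (Bias).** Under Assumption 4.3,
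$$\mathrm{KL}(\pi_\eta\|\pi)\le\frac{\eta Ld}{2-\eta L}.$$

*Proof.* Write $\mu=\pi_\eta$. By Theorem 5.5 and (F2), all its moments are finite. Smoothness gives
$$Qf\le f-\eta(1-\eta L/2)|\nabla f|^2+\eta Ld .$$
Integrating against $\mu$ shows that $\int|\nabla f|^2d\mu\le2Ld/(2-\eta L)$.

Let $(X,Y)$ be a $W_2$-optimal coupling of $\mu$ and $\pi$, and let $\nu$ be the law of $F(X)$. Convexity gives $\langle\nabla f(X),X-Y\rangle\ge f(X)-f(Y)$. Expanding $\mathbb E|F(X)-Y|^2$, we obtain
$$W_2^2(\nu,\pi)\le W_2^2(\mu,\pi)-2\eta\Big(\int f\,d\mu-\int f\,d\pi\Big)+\eta^2\int|\nabla f|^2d\mu .$$
Stationarity means that $\nu*\mathcal N(0,2\eta I)=\mu$. Adding (F4) with $\rho=\pi$ cancels the Wasserstein terms and leaves
$$2\eta\,\mathrm{KL}(\mu\|\pi)\le\eta^2\int|\nabla f|^2d\mu .$$
The gradient bound completes the proof. ∎

**Theorem 5.7 (Isoperimetry at every stable step size).** Under Assumption 4.3, $\pi_\eta$ satisfies the Cheeger and Poincaré inequalities, and
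$$\boxed{C_P(\pi_\eta)\le4\psi(\pi_\eta)^2\le C\,C_P(\pi)\big(1+\mathrm{KL}(\pi_\eta\|\pi)\big)^2\le C\,C_P(\pi)\Big(1+\frac{\eta Ld}{2-\eta L}\Big)^2 .}$$

*Proof.* By (F1) and (F5), $C_P(\pi)<\infty$. Let $\varphi$ be 1-Lipschitz, and put
$$h=\frac{|\varphi-\int\varphi\,d\pi|}{\sqrt{C_P(\pi)}}.$$
Applying (F2) to $\pm\varphi$ gives $\int e^h\,d\pi\le6$. The variational formula for relative entropy then gives $\int h\,d\pi_\eta\le\mathrm{KL}(\pi_\eta\|\pi)+\log6$. Hence
$$D(\pi_\eta)\le\sqrt{C_P(\pi)}\,\big(\mathrm{KL}(\pi_\eta\|\pi)+\log6\big).$$
Apply Theorem 5.5 and Lemma 5.6. ∎

**Remark 5.1.** Since $D(\pi_\eta)\le D(\pi)+W_1(\pi_\eta,\pi)$, Theorem 5.5 also gives
$$C_P(\pi_\eta)\le C\big(C_P(\pi)+W_1(\pi_\eta,\pi)^2\big).$$
By (F2), every Lipschitz function has exponential tails under $\pi_\eta$. This extends the tail bound of [2] to concentration about the mean, for all $\eta<2/L$.

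### 5.6 The contraction rate

The passage from a Poincaré inequality to contraction under Gaussian noise is known; compare [22, 15]. We include the short argument. Let $\|Q\|$ be the norm of $Q$ on mean-zero functions in $L^2(\mu)$.

**Corollary 5.8.** Under Assumptions 4.1 and 4.2,
$$\boxed{c\,\frac{\sigma^2}{D(\mu)^2}\le1-\|Q\|^2\le\frac{\sigma^2}{D(\mu)^2}.}$$
In particular, under Assumption 4.3 with $\eta\le1/L$, the law $\rho_j$ of the $j$-th ULA iterate satisfies
$$\chi^2(\rho_j\|\pi_\eta)\le\exp\Big(-\frac{c\,\eta j}{C_P(\pi)(1+\eta Ld)^2}\Big)\chi^2(\rho_0\|\pi_\eta).$$

*Proof.* Bounded Lipschitz functions are dense in $L^2(\mu)$. For such a function $g$, stationarity gives
$$\operatorname{Var}_\mu g=\operatorname{Var}_\mu(Qg)+\int\operatorname{Var}_{Q(x,\cdot)}(g)\,d\mu(x).$$
For almost every $x$,
$$\sigma^2|\nabla Qg(x)|^2\le\operatorname{Var}_{Q(x,\cdot)}(g)\le\sigma^2\,Q|\nabla g|^2(x).$$
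The lower bound is Cauchy–Schwarz applied to $\nabla P_{\sigma^2}g(y)=\sigma^{-1}\mathbb E[g(y+\sigma\xi)\xi]$. The upper bound is the Gaussian Poincaré inequality.

The lower bound implies $\operatorname{Var}_\mu g\ge(1+\sigma^2/C_P(\mu))\operatorname{Var}_\mu(Qg)$. The upper bound implies $(1-\|Q\|^2)\operatorname{Var}_\mu g\le\sigma^2\int|\nabla g|^2d\mu$. Thus
$$\frac{\sigma^2}{C_P(\mu)+\sigma^2}\le1-\|Q\|^2\le\frac{\sigma^2}{C_P(\mu)} .$$
Theorem 5.5 and (2) give the first claim. Densities evolve by the adjoint of $Q$, which has the same norm, so Theorem 5.7 gives the second. ∎

## 6 An Extremal Example

For $\eta\le1/(Ld)$, Theorem 5.7 loses only a universal factor. At $\eta=1/L$ it loses a factor of order $d^2$. We show that this loss occurs.

**Theorem 6.1 (Sharpness).** For every sufficiently large $d$, there is a potential satisfying Assumption 4.3 with $L=1.1$ and $\eta=1/L$ such that
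$$\boxed{C_P(\pi)\le C\qquad\text{and}\qquad C_P(\pi_\eta)\ge c\,d^2 .}$$

### 6.1 Construction

Let $n=d-2$, and write points as $(x,y,z)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Define the convex cones
$$\mathcal K_1=\{(x,y):\sqrt n\,|x|\le y\},\qquad\mathcal K_2=\{(z,y):|z|\le y\},$$
and the potential
$$f=\tfrac12\operatorname{dist}\big((x,y),\mathcal K_1\big)^2+\tfrac1{20}\operatorname{dist}\big((z,y),\mathcal K_2\big)^2+1.1\,y .$$
Half the squared distance to a closed convex set is convex and 1-smooth. Hence $f$ is convex and $1.1$-smooth.

With $r=|x|$, projection onto a boundary ray shows that, outside $\mathcal K_1$,
$$\operatorname{dist}\big((x,y),\mathcal K_1\big)^2=r^2+y^2-\frac n{n+1}\Big(y+\frac r{\sqrt n}\Big)_+^2 . \tag{9}$$

The discretization inflates $|x|$. This pushes $y$ to a height of order $n$, where $z$ moves freely over a long interval. The next two subsections prove Theorem 6.1.

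### 6.2 The target is concentrated

Put $t=r-\sqrt n$. In polar coordinates, $(t,y,z)$ has weight $e^{-\Phi_n}$, where $\Phi_n=f-(n-1)\log(\sqrt n+t)$ is convex. By (9), after subtracting constants, $\Phi_n$ converges locally uniformly to
$$t^2+\tfrac12y^2-\tfrac12(y+1)_+^2+1.1\,y+\tfrac1{20}\operatorname{dist}\big((z,y),\mathcal K_2\big)^2 .$$
For $y\ge-1$, the three terms involving only $y$ add up to $0.1y-\frac12$. The limit is therefore coercive.

By convexity, for large $n$ the normalized functions satisfy $\Phi_n(v)\ge c|v|-C$ and are uniformly bounded on the unit ball. Consequently, $e^{-f}$ is integrable and
$$\mathbb E_\pi(|t|+|y|+|z|)\le C .$$

By rotational symmetry in $x$, the measure $\pi$ is within $W_1$-distance $C$ of the uniform law on the sphere $\{|x|=\sqrt n,\ y=z=0\}$. On that sphere, 1-Lipschitz functions have variance at most $n/(n-1)$. Thus $D(\pi)\le C$, and (F5) and (F1) give $C_P(\pi)\le C$.

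### 6.3 The stationary law is spread out

**The height is of order $n$.** Both cones are preserved by increasing $y$, so $-\partial_yf\ge-1.1$ everywhere. If $r\ge1.3\sqrt n$ and $y\le n/10$, then (9) gives, for large $n$,
$$-\partial_yf\ge\frac{r\sqrt n-y}{n+1}-1.1\ge0.05 .$$

Let $\theta=1/40$ and $h=e^{-\theta y}$. Then $Qh=h\exp(\eta\theta\,\partial_yf+\eta\theta^2)$. With $\kappa=e^{-\eta/1600}<1$, the two bounds on $\partial_y f$ imply
$$Qh\le\kappa h+2h\,\mathbf 1_{\{r<1.3\sqrt n\}}+2e^{-\theta n/10}.$$

Given the current state, the next values of $x$ and $y$ are independent. A centered Gaussian gives a centered ball at least as much mass as any of its translates does. Since $\sqrt{2\eta}>1.3$, the next radius is below $1.3\sqrt n$ with probability at most some $\delta_n\to0$, uniformly in the state. Applying $Q$ once more, the function $w=Qh$ satisfies
$$Qw\le(\kappa+2\delta_n)\,w+2e^{-\theta n/10}.$$

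For large $n$, iteration gives $\limsup_jQ^jw\le Ce^{-\theta n/10}$ pointwise. For every $M>0$, stationarity gives
$$\int\min\{w,M\}\,d\pi_\eta\le\int\min\{Q^jw,M\}\,d\pi_\eta .$$
Letting $j\to\infty$ and then $M\to\infty$ yields $\int h\,d\pi_\eta=\int w\,d\pi_\eta\le Ce^{-\theta n/10}$. With $R=n/20$, Markov's inequality gives
$$\pi_\eta(y<R)\le Ce^{-cn}. \tag{10}$$

**The last coordinate diffuses freely.** Run the stationary chain for $J=\lfloor R^2/(80\eta)\rfloor$ steps. Let $\zeta_j$ be the sum of the first $j$ noise increments in the $z$-coordinate. Its final variance is $2\eta J=(1-o(1))R^2/40$.

By (10), Kolmogorov's maximal inequality and the Gaussian density bound, the three events
$$\min_{j\le J}y_j\ge R,\qquad\max_{j\le J}|\zeta_j|\le R/2,\qquad|\zeta_J|\ge R/100$$
fail with probabilities at most $o(1)$, $0.1$ and $0.1$, respectively. For large $n$, they hold together with probability at least $3/4$.

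On their intersection, suppose that $|z_0|\le R/2$. Since $\partial_zf=0$ wherever $|z|\le y$, induction gives $z_j=z_0+\zeta_j$ for all $j\le J$. So, whether or not $|z_0|\le R/2$, we have $\max\{|z_0|,|z_J|\}\ge R/200$ on the intersection. By stationarity,
$$\pi_\eta(|z|\ge R/200)\ge3/8 .$$

The invariant law is unique, so it is symmetric in $z$. Therefore $D(\pi_\eta)\ge cn$, and (F1) gives $C_P(\pi_\eta)\ge cd^2$. ∎

## 7 Discussion

Theorem 5.5 uses no gradient structure. It applies to any composition of convex gradient steps with step sizes at most $2/L$, proximal maps and convex projections, followed by Gaussian noise, whenever an invariant law exists. In each case, isoperimetry reduces to a first-moment estimate.

The results have three limitations.

- The universal constant in Theorem 5.5 is very large, and we have not optimized it.
- The comparison with $C_P(\pi)$ is dimension-free for $\eta\le1/(Ld)$ and optimal in order at $\eta=1/L$. We do not claim that it is optimal between these scales. Any sharper bound on the relative entropy bias improves it through Theorem 5.7.
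- The map $F$ is deterministic. Stochastic gradients introduce randomness that the Brownian representation in Proposition 5.4 does not capture.

## 8 Conclusion

For every convex smooth potential and every step size below $2/L$, the stationary law of the Langevin algorithm satisfies the Cheeger and Poincaré inequalities. This answers the question left open in [22, 2] and verifies the Poincaré hypothesis of [22] for all smooth log-concave targets. The underlying result is that, for nonexpansive iterations with Gaussian noise, concentration implies isoperimetry without reversibility.
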